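# Sharp asymptotics for the expected spherical dispersion and new bounds on the minimal one

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spherical dispersion of a finite subset of $\mathbb S^d$ is the largest measure of an intersection of two caps that misses it. For $n$ independent uniform points, with $d\ge2$ and $n\ge16d$, we show that its expectation equals
$$\frac{(d+1)\log(n/d)+O(d\log\log(n/d))}{n},$$
with an absolute implied constant. This closes the gap between the bounds of Prochno and Rudolf on the expectation and identifies the leading constant. In the same range, the minimal dispersion lies between $d/(e\pi n)$ and $\frac dn\big(\log\frac nd+O(\log\log\frac nd)\big)$. If only intersections of two half-spheres are admitted, as in the work of Rote and Tichy, the minimal dispersion has exact order $d/n$ for all $n\ge d\ge 2$.

## 1. Introduction and main results

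This paper concerns the largest hole left by $n$ points on the unit sphere $\mathbb S^d\subseteq\mathbb R^{d+1}$, and how its size depends jointly on $n$ and $d$. Rote and Tichy [RT] introduced the problem in connection with the polygonal approximation of curves. Prochno and Rudolf [PR] took up the dependence on the dimension.

Write $\pi_d$ for the uniform probability measure on $\mathbb S^d$ and $C(x,t):=\{y\in\mathbb S^d:\langle x,y\rangle>t\}$ for an open cap. As in [PR], the test sets are the *slices*
$$\mathcal S_d:=\big\{C(a,s)\cap C(b,t):\ a,b\in\mathbb S^d,\ s,t\in[-1,1]\big\}.$$
The dispersion of a finite set $\mathcal P\subseteq\mathbb S^d$ and the minimal dispersion are
$$\operatorname{disp}(\mathcal P;d):=\sup\{\pi_d(B):B\in\mathcal S_d,\ B\cap\mathcal P=\emptyset\},\qquad \operatorname{disp}^*(n,d):=\inf_{\#\mathcal P=n}\operatorname{disp}(\mathcal P;d).$$
Rote and Tichy use only the slices with $s=t=0$. We denote the corresponding minimal dispersion by $\operatorname{disp}_0^*(n,d)$, so that $\operatorname{disp}_0^*\le\operatorname{disp}^*$. Throughout, $\mathcal P_n$ consists of $n$ independent points with distribution $\pi_d$.

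The construction in [RT] gives $\operatorname{disp}_0^*(n,d)=O(d^3/n)$, as quoted in [PR]. For $n\ge32d$, the two main theorems of [PR] state that
$$\operatorname{disp}^*(n,d)\ge\frac1{n-d+2},\qquad \frac{\log n}{9n}\le\mathbb E[\operatorname{disp}(\mathcal P_n;d)]\le\frac{64}{\log2}\,\frac dn\log\frac{en}{32d}.\tag{1}$$
Litvak, Sonnleitner and Szczepanski [LSS] gave a simpler proof of an upper bound, namely $\operatorname{disp}^*(n,d)\le24(d+1)\log(n)/n$. Their results on caps also give a lower bound of order $d/n$ when $n$ is at least of order $d^{(d+3)/2}\log d$. Our first result is the following.

**Theorem A (Minimal dispersion).** *There is an absolute constant $c$ such that the following holds for all $d\ge2$.*

*(i) For $n\ge d$,*
$$\frac{d}{e\pi n}\le\operatorname{disp}_0^*(n,d)\le c\,\frac dn,\qquad\text{and in particular}\qquad \operatorname{disp}^*(n,d)\ge\frac d{e\pi n}.$$

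*(ii) For $n\ge16d$,*
$$\operatorname{disp}^*(n,d)\le\frac dn\Big(\log\frac nd+c\log\log\frac nd\Big).$$

**Remark A.** Let $N(\varepsilon,d):=\min\{n:\operatorname{disp}^*(n,d)<\varepsilon\}$. For $d\ge2$ and $0<\varepsilon\le1/16$, Theorem A gives
$$\frac d{e\pi\varepsilon}\le N(\varepsilon,d)\le\frac d\varepsilon\Big(\log\frac1\varepsilon+c\log\log\frac1\varepsilon\Big).$$
The lower bound in [PR] has order $d+1/\varepsilon$, and the upper bound there is $96\frac d\varepsilon\log\frac{96}\varepsilon$.

The lower bound in (i) comes from counting cells of a hyperplane arrangement, an argument familiar from one-bit sensing [JLBB]. The upper bound in (i) follows the idea of [RT] of placing equally spaced points on a few curves, which we choose at random. Part (ii) repairs the holes of a random sample, a method going back to Rogers [Ro] and used for the cube in [AL]. It rests on the analysis behind our principal result.

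**Theorem B (Expected dispersion).** *There is an absolute constant $c$ such that, for all $d\ge2$ and $n\ge16d$,*
$$\Big|\,n\,\mathbb E[\operatorname{disp}(\mathcal P_n;d)]-(d+1)\log\frac nd\,\Big|\le c\,d\log\log\frac nd.$$
*With probability at least $1-c/\log(n/d)$, the same inequality holds for $\operatorname{disp}(\mathcal P_n;d)$ in place of its expectation.*

Thus $\mathbb E[\operatorname{disp}(\mathcal P_n;d)]\sim\frac{d+1}n\log\frac nd$ whenever $n/d\to\infty$, however $d\ge2$ varies. Together with Theorem A(i), this shows that the expectation has order $\frac dn\log\frac nd$ for all $n\ge16d$. The two bounds on it in (1) differ by a factor of order $d$ for large $n$.

The expected dispersion on the cube was studied in [HKKR]. The closest sharp result we know is due to Peres and Yang [PY]. They show that, in a fixed convex body in $\mathbb R^d$, the largest convex set avoiding $n$ uniform points has relative volume $(d+o(1))\log(n)/n$ almost surely. Slices need not be convex, and Theorem B is uniform in the dimension.

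A slice has $2d+2$ parameters. The main geometric step shows that, for slices of measure $\varepsilon$, only $d+1$ of them contribute a factor $1/\varepsilon$ to the covering number. We combine this with a local form of the large second sample of Komlós, Pach and Woeginger [KPW]. The lower bound is a second moment argument for thin bands.

**Remark B.** Let $\widetilde N(\varepsilon,d):=\min\{n:\mathbb E[\operatorname{disp}(\mathcal P_n;d)]\le\varepsilon\}$. For $d\ge2$ and $0<\varepsilon\le1/16$,
$$\Big|\widetilde N(\varepsilon,d)-\frac{d+1}\varepsilon\log\frac1\varepsilon\Big|\le c\,\frac d\varepsilon\log\log\frac1\varepsilon .$$
By Remark A, independent uniform points are therefore not asymptotically optimal in any fixed dimension $d\ge2$.

**Remark C.** We do not settle whether the logarithm in Theorem A(ii) is necessary. However, a small random perturbation forces it for every point set.

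Fix $d\ge2$, $\alpha\in(0,1)$ and $0<\beta<(1-\alpha)d$. For arbitrary $x_1,\dots,x_n\in\mathbb S^d$, put $Y_i:=x_i+n^{-\alpha}g_i$ with independent standard Gaussian vectors $g_i$. Then the points $Y_i/\|Y_i\|_2$ have dispersion at least $\beta\log(n)/n$ with probability tending to one as $n\to\infty$, uniformly in the $x_i$.

Section 2.1 treats the expected dispersion and the inverse quantities. Section 2.2 proves Theorem A and Remark C.

## 2. Proofs of the main results

From now on $d\ge2$. The letter $c$ denotes absolute constants, at least $1$, that may change at each occurrence. Indexed constants are absolute and stay fixed. We abbreviate
$$L:=\log(n/d),\qquad \ell:=\log(1/\varepsilon).$$
For $n\ge16d$ we have $\log L\ge1$. When $L$ is bounded, Theorem A(ii) and Theorem B hold trivially after enlarging $c$. In proving them we therefore assume that $L$ exceeds a sufficiently large absolute constant.

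Every slice is an increasing union of slices from a fixed countable family, so the events involving slices below are measurable.

We use two groups of known facts. First, let $V_k(\rho)$ be the measure of a cap of geodesic radius $\rho$ in $\mathbb S^k$. By [LSS, Lemma 2.1], and by $V_1(\rho)=\rho/\pi$ when $k=1$,
$$V_k(\rho)\le\tfrac12\sin^k\rho\quad(\rho\le\pi/2),\qquad V_k(\rho)\ge\frac{\sin^k\rho}{c(1+\sqrt k\,|\cos\rho|)}\quad(\rho\le\pi).\tag{2}$$
In particular, $V_k(\rho)\le\rho^k$ for all $\rho$, and $V_k(\rho)\ge(\rho/c)^k$ for $\rho\le\pi/2$. For $\delta\le1$, the sphere $\mathbb S^k$ has a geodesic $\delta$-net with at most $(c/\delta)^k$ points [LSS, Lemma 2.4].

Second, a class of VC-dimension $D$ on a probability space has the following properties for $0<\theta\le1$.

- It has at most $\sum_{i\le D}\binom Mi\le\theta^{-D}e^{\theta M}$ traces on any $M$ points (Sauer's lemma).
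- It is covered by $e(D+1)(2e/\theta)^D$ balls of radius $\theta$, where distance is the measure of the symmetric difference [Ha].
- Some set of at most $cD\theta^{-1}\log(2/\theta)$ points meets all its members of measure at least $\theta$ [BEHW].

Half-spaces in $\mathbb R^m$ have VC-dimension $m+1$. Intersections of at most six half-spaces have VC-dimension at most $cm$ [BEHW, Lemma 3.2.3].

### 2.1. The expected spherical dispersion

#### 2.1.1. The upper bound of Theorem B

We first estimate the effect of moving a cap.

**Lemma 2.1.** *Let $k\ge1$, let $v,v'\in\mathbb S^k$ be at angle $\delta$, and let $\rho\in[0,\pi]$. Then, with $0^0:=1$,*
$$\pi_k\big(C(v,\cos\rho)\,\triangle\,C(v',\cos\rho)\big)\le\frac\delta\pi\sin^{k-1}\rho .$$

*Proof.* Let $z$ be the projection of a uniform point onto a two-dimensional subspace containing $v$ and $v'$. Given $\|z\|_2$, the two caps correspond to arcs that differ by a rotation through $\delta$. Their symmetric difference has normalized length at most $\delta/\pi$, and it is empty if $\|z\|_2<|\cos\rho|$. Finally, $\mathbb P(\|z\|_2\ge|\cos\rho|)=\sin^{k-1}\rho$. ∎

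Put $k:=d-1$. Consider a slice $B=C(a,s)\cap C(b,t)$ with $b\ne\pm a$, and write $b=a\cos\phi+v\sin\phi$ with $0<\phi<\pi$ and a unit vector $v\perp a$. We use the coordinates
$$x=a\tanh\tau+\frac{\omega}{\cosh\tau},\qquad\tau\in\mathbb R,\quad\omega\in\mathbb S^d\cap a^\perp\cong\mathbb S^k.$$
Under $\pi_d$, the variables $\tau$ and $\omega$ are independent, $\omega$ is uniform, and the law $\nu$ of $\tau$ has density proportional to $(\cosh\tau)^{-d}$. The point $x$ lies in $B$ exactly when $\tanh\tau>s$ and
$$\langle v,\omega\rangle>G(\tau):=\frac{t\cosh\tau-\cos\phi\,\sinh\tau}{\sin\phi}.$$
So the fibre of $B$ over $\tau$ is a cap with centre $v$ and some radius $\rho(\tau)\in[0,\pi]$. Empty fibres have radius $0$ and full fibres have radius $\pi$.

We call $(a,v)$ the *frame* of $B$ and put $r(B):=\sup_\tau\rho(\tau)$. Changing the frame while keeping $s,t,\phi$ gives a congruent slice with the same function $\rho$.

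**Lemma 2.2.** *Let $\ell\ge3$, let $B$ be as above with $0<\pi_d(B)\le2\varepsilon$, and put $r:=r(B)$.*

*(a) The set $I:=\{\rho>0\}$ is an interval, and $\nu(I)\le c^d\varepsilon r^{-k}$.*

*(b) If $B'$ arises from $B$ by moving $v$ through an angle $\delta$ within $a^\perp$, then $\pi_d(B\triangle B')\le c\,\delta\sqrt\ell\,\varepsilon/r$.*

*Proof.* (a) We have $G''=G$, and this makes $G_+:=\max\{G,0\}$ convex. Indeed, a positive maximum of $G_+$ minus one of its chords would be attained at a point where $G''>0$, which is impossible. Hence $H:=1-G_+$ is concave, and $I=\{\tanh\tau>s,\ H>0\}$ is an interval. On $I$ we have $H=\min\{1,1-\cos\rho\}$.

Put $h:=\min\{1/2,1-\cos r\}$, so that $r^2/20\le h\le\sup_IH$. On the nonempty interval $I_1:=\{\tau\in I:H(\tau)>h/3\}$ we have $\rho^2/2>h/3$, and so $\rho\ge r/6$. By (2),
$$\nu(I_1)\le\frac{2\varepsilon}{V_k(r/6)}\le c^d\varepsilon r^{-k}.$$

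Let $E$ be one of the at most two components of $I\setminus I_1$. Let $\tau_1$ be its common endpoint with $I_1$, so that $H(\tau_1)=h/3$. Let $\tau_2$ be the point of $I_1$ nearest to $\tau_1$ with $H(\tau_2)=2h/3$, and let $E'\subseteq I_1$ be the open interval between them.

Since $H$ is concave and positive on $E$, the interval $E$ is no longer than $E'$. On $E\cup E'$ we have $0<H\le1/3$, and hence $H''=-G\le-2/3$. Evaluating $H$ at the midpoint shows that $E\cup E'$ has length at most $2$. The logarithm of the density of $\nu$ is $d$-Lipschitz, so
$$\nu(E)\le e^{2d}\nu(E')\le e^{2d}\nu(I_1).$$
This proves (a).

(b) Where $k\cos^2\rho\ge2\ell$, we have $\sin^k\rho\le\varepsilon$. Elsewhere (2) gives $\sin^k\rho\le c\sqrt\ell\,V_k(\rho)$. Since $\int V_k(\rho)\,d\nu=\pi_d(B)$, it follows that $\int\sin^k\rho\,d\nu\le c\sqrt\ell\,\varepsilon$. Lemma 2.1, Hölder's inequality, part (a) and $d/k\le2$ now yield
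$$\pi_d(B\triangle B')\le\delta\int_I\sin^{k-1}\rho\,d\nu\le\delta\,(c\sqrt\ell\,\varepsilon)^{1-1/k}\,\nu(I)^{1/k}\le c\,\delta\sqrt\ell\,\varepsilon/r.\qquad∎$$

When $r$ is small, $v$ must be known more accurately, but there are fewer positions for $I$. In the next proof these two effects cancel.

**Proposition 2.3.** *There is $c_0\ge1$ with the following property. For $\ell\ge3$ there is a family $\mathcal N_\varepsilon$ of slices of measure $\varepsilon$ with*
$$\#\mathcal N_\varepsilon\le\varepsilon^{-(d+1)}\ell^{cd},$$
*such that every slice $B$ of measure $\varepsilon$ satisfies $\pi_d(B\triangle B_0)<c_0\varepsilon/\ell$ for some $B_0\in\mathcal N_\varepsilon$.*

*Proof.* It suffices to cover the slices with $b\ne\pm a$ and measure in $[\varepsilon/2,2\varepsilon]$ by this many closed balls of radius $c\varepsilon/\ell$. By continuity, these balls cover all slices of measure $\varepsilon$. We then select one such slice from each ball that contains one.

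For the slices under consideration, $\varepsilon/2\le V_k(r(B))\le r(B)^k$. They therefore fall into at most $c\ell$ classes
$$r_0/2<r(B)\le r_0,\qquad\text{where } r_0=\pi2^{-j}\text{ and } r_0^k\ge\varepsilon/2 .$$
We fix a class and approximate its members in three steps.

*The vector $a$.* Apply the planar rotation that takes $a$ to the nearest point of an $(\varepsilon/\ell)$-net of $\mathbb S^d$. Both centres move by at most $\varepsilon/\ell$, so by Lemma 2.1 the slice moves by at most $\varepsilon/\ell$. This leaves at most $(c\ell/\varepsilon)^d$ choices of $a$.

*The vector $v$.* Move $v$ to the nearest point of an $(r_0\ell^{-3/2})$-net of $\mathbb S^d\cap a^\perp$. By Lemma 2.2(b), the slice moves by at most $c\varepsilon/\ell$. This leaves at most $(c\ell^{3/2}/r_0)^k$ choices of $v$.

*The parameters $s,t,\phi$.* The frame is now fixed. By Lemma 2.2(a), we have $\nu(I)\le\lambda:=c^d\varepsilon r_0^{-k}$. Choose at most $1+1/\lambda\le3r_0^k/\varepsilon$ intervals $J$ with $\nu(J)\le2\lambda$ such that every interval of measure at most $\lambda$ lies in one of them. Up to null sets, the slices with $I\subseteq J$ lie in
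$$U:=\{\tau\in J,\ \angle(v,\omega)\le r_0\},\qquad \pi_d(U)\le2\lambda r_0^k\le c^d\varepsilon .$$
These slices are preimages of intersections of two half-planes under the fixed projection onto $\operatorname{span}(a,v)$. Their VC-dimension is thus bounded by an absolute constant. Haussler's bound, applied to $\pi_d$ conditioned on $U$, covers them by $(c^d\ell)^c$ balls of $\pi_d$-radius $\varepsilon/\ell$.

The number of balls needed for one class is therefore at most
$$\Big(\frac{c\ell}\varepsilon\Big)^d\Big(\frac{c\ell^{3/2}}{r_0}\Big)^k\,\frac{3r_0^k}\varepsilon\,(c^d\ell)^c\le\varepsilon^{-(d+1)}\ell^{cd}.$$
Summing over the classes finishes the proof. ∎

The approximating slice need not lie inside $B$, so it may contain points even when $B$ does not. Given $\eta\in(0,1)$, call a slice $B_0$ of positive measure *bad* for $\mathcal P$ if some slice $B$ disjoint from $\mathcal P$ satisfies $\pi_d(B_0\setminus B)<\eta\,\pi_d(B_0)$. A slice that is bad for $\mathcal P$ is bad for every subset of $\mathcal P$.

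**Lemma 2.4.** *The probability $q_j$ that $B_0$ is bad for $j$ independent uniform points of $B_0$ satisfies*
$$q_j\le2\eta^{-2d-4}(164\eta)^j.$$

*Proof.* We may assume $j\ge1$. Extend the sample to independent uniform points $Y_1,\dots,Y_M$ of $B_0$, where $M:=\lceil j/\eta\rceil$.

Suppose that $B$ witnesses badness for the first $j$ points. The conditional expectation of the number of later points outside $B$ is at most $\eta(M-j)\le j$. By Markov's inequality, with probability at least $q_j/2$ there is a slice $B$ for which $T:=\{i\le M:Y_i\notin B\}$ contains $\{1,\dots,j\}$ and has at most $3j$ elements.

For a fixed sample, Sauer's lemma for each of the two caps gives at most $\eta^{-2(d+2)}e^{2\eta M}$ possible sets $T$. Now permute the sample at random, which preserves its distribution. A given set of at most $3j$ points contains those in the first $j$ positions with probability at most $(3j/M)^j\le(3\eta)^j$. Since $\eta M\le2j$ and $3e^4<164$, a union bound gives the claim. ∎

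Take $\eta:=c_0/\ell$, with $\varepsilon$ so small that $\eta\le164^{-2}$. Let $W$ be the number of members of $\mathcal N_\varepsilon$ that are bad for $\mathcal P_n$.

The number of points of $\mathcal P_n$ in a given $B_0\in\mathcal N_\varepsilon$ is binomial, and conditionally on this number they are independent and uniform in $B_0$. By Lemma 2.4, the slice $B_0$ is bad with probability at most $2\eta^{-2d-4}(1-\varepsilon+164\eta\varepsilon)^n$. Hence there are $c_1$ and $\varepsilon_0>0$ such that
$$\mathbb E W\le\exp\Big((d+1)\ell+c_1d\log\ell-n\varepsilon\Big(1-\frac{c_1}\ell\Big)\Big)\qquad(\varepsilon\le\varepsilon_0,\ n\in\mathbb N).\tag{3}$$
We choose $\varepsilon_0$ so that $\eta\le164^{-2}$ and $c_1/\ell\le1/2$ in this range.

An empty slice of measure greater than $\varepsilon$ can be shrunk to one of measure $\varepsilon$. By Proposition 2.3,
$$\operatorname{disp}(\mathcal P;d)>\varepsilon\quad\Longrightarrow\quad\text{some member of $\mathcal N_\varepsilon$ is bad for $\mathcal P$}.\tag{4}$$
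So the right-hand side of (3) also bounds $\mathbb P(\operatorname{disp}(\mathcal P_n;d)>\varepsilon)$.

*Proof of the upper bound in Theorem B.* Put $K:=(d+1)L+(5c_1+2)d\log L$ and $\varepsilon:=K/n$. For large $L$ we have $K\le2dL$, $\varepsilon\le\varepsilon_0$ and $L/2\le\ell\le L$. Thus $c_1K/\ell\le4c_1d$, and (3) gives
$$\mathbb P\big(n\operatorname{disp}(\mathcal P_n;d)>K\big)\le L^{-2d}.$$
For large $L$ we also have $8dL/n\le\varepsilon_0$. For every $\varepsilon\in[8dL/n,\varepsilon_0]$, the right-hand side of (3) is at most $\exp(2dL-n\varepsilon/2)\le e^{-n\varepsilon/4}$. Integrating the tail yields
$$n\,\mathbb E[\operatorname{disp}(\mathcal P_n;d)]\le K+8dL\cdot L^{-2d}+4+ne^{-n\varepsilon_0/4}\le K+c.\qquad∎$$

#### 2.1.2. The lower bound of Theorem B

Under $\pi_d$, a coordinate $\langle a,x\rangle$ has density
$$f(y)=\gamma_d(1-y^2)^{(d-2)/2},\qquad\frac{d-1}{2\pi}\le\gamma_d^2\le\frac d{2\pi}.$$
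In particular, $f\ge\sqrt d/c$ for $|y|\le1/(2\sqrt d)$.

Let $\varepsilon$ be below a small absolute constant. For each $|t|\le1/(4\sqrt d)$ there is then $w(t)\le c\varepsilon/\sqrt d\le1/(4\sqrt d)$ such that the band
$$B(a,t):=\{x:|\langle a,x\rangle-t|<w(t)\}=C(a,t-w(t))\cap C(-a,-t-w(t))$$
has measure $\varepsilon$. For two such bands write
$$p:=\pi_d\big(B(a,t)\cap B(a',t')\big),\qquad\xi:=\langle a,a'\rangle,\qquad\sigma:=\sqrt{1-\xi^2}.$$

**Lemma 2.5.**

*(a) If $p>0$, then $|t'-\xi t|\le\sigma+c\varepsilon$.*

*(b) If $\sigma>0$, then $p\le c\varepsilon\sqrt{\varepsilon/\sigma}$.*

*(c) If $d\ge4$, $t=t'=0$ and $|\xi|\le1/2$, then $p\le\varepsilon^2(1+c\xi^2+c/d)$.*

*Proof.* Put $y:=\langle a,x\rangle$ and $y':=\langle a',x\rangle$. Then $y'=\xi y+\sigma\sqrt{1-y^2}\,\omega_1$, where $\omega_1$ is a coordinate of a uniform point of $\mathbb S^{d-1}$, independent of $y$. This gives (a).

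The variable $\omega_1$ falls into any interval of length $\lambda$ with probability at most $c(\lambda\sqrt d)^{1/2}$. For $d=2$ this follows from the arcsine law, and for $d\ge3$ from the bound $c\sqrt d$ on its density. Given $|y-t|<w(t)$, the second band confines $\omega_1$ to an interval of length at most $c\varepsilon/(\sigma\sqrt d)$. This proves (b).

For (c), the joint density of $(y,y')$ is
$$g(y,y')=\frac{d-1}{2\pi\sigma}(1-Q)_+^{(d-3)/2},\qquad Q:=\frac{y^2+y'^2-2\xi yy'}{\sigma^2}.$$
Put $\chi(y):=y/(1-y^2)$. Since $\sigma\le1$,
$$1-Q\le(1-y^2)(1-y'^2)\big(1+2\xi\chi(y)\chi(y')\big).$$
For $|y|,|y'|\le w(0)\le1/(2\sqrt d)$ it follows that
$$\frac{g(y,y')}{f(y)f(y')}\le\frac{1+1/d}\sigma\exp\big((d-3)\xi\chi(y)\chi(y')\big),\qquad|(d-3)\chi(y)\chi(y')|\le1 .$$
Integrate against $f(y)f(y')$ over this square. By the symmetry $y\mapsto-y$, the exponential may be replaced by the hyperbolic cosine. Hence $p\le\varepsilon^2(1+1/d)\sigma^{-1}\cosh\xi$, which implies (c). ∎

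*Proof of the lower bound in Theorem B.* Put $K:=(d+1)L-c_2d\log L$ and $\varepsilon:=K/n$, where $c_2$ is chosen below. For large $L$ we have $0<K\le2dL$ and $\varepsilon\le2Le^{-L}$. The constants $c$ in this proof do not depend on $c_2$.

Choose a random band $B(a,t)$ as follows. The vector $a$ is uniform on $\mathbb S^d$. If $d\le L$, then $t$ is independent of $a$ and uniform on $[-1/(4\sqrt d),1/(4\sqrt d)]$. If $d>L$, then $t:=0$.

Let $Z$ be the conditional probability, given $\mathcal P_n$, that this band is empty. Then $\mathbb EZ=(1-\varepsilon)^n$. Two fixed bands are both empty with probability $(1-2\varepsilon+p)^n$. Writing $\mathbf E$ and $\mathbf P$ for averages over two independent bands, we obtain
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\mathbf Ee^{\Delta},\qquad\Delta:=\frac{n(p-\varepsilon^2)}{(1-\varepsilon)^2}.$$
We show that $\mathbf Ee^\Delta\le1+c/L$. By (2), we have $\mathbf P(\sigma\le z)\le z^d$ for all $z>0$.

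Call a pair *close* if $\sigma\le L^6\varepsilon$ and $p>0$. If $d\le L$, Lemma 2.5(a) shows that close pairs have probability at most $c\sqrt d\,(L^6\varepsilon)^{d+1}$. If $d>L$, they have probability at most $(L^6\varepsilon)^d$, and $e^L\le e^d$. In both cases their probability is at most $e^{-(d+1)L}L^{cd}$.

Since $p\le\varepsilon$, we always have $\Delta\le K/(1-\varepsilon)\le K+d$. So close pairs contribute at most $L^{(c-c_2)d}$ to $\mathbf Ee^\Delta$. We fix $c_2$ so that this is at most $1/L$.

Every other pair satisfies $\Delta\le cK/L^3\le cd/L^2$, either because $p=0$ or by Lemma 2.5(b). We distinguish two cases.

**1st case: $d\le L$.** The pairs that are not close have $\Delta\le c/L$, and the desired estimate follows.

**2nd case: $d>L$.** The pairs that are not close and have $|\xi|>1/2$ contribute at most
$$(\sqrt3/2)^de^{cd/L^2}\le e^{-d/10}\le c/L.$$
For $|\xi|\le1/2$, Lemma 2.5(c) and $n\varepsilon^2/d\le4L^2e^{-L}$ give $\Delta\le(d\xi^2+1)/L$. The even moments of $\sqrt d\,\xi$ are at most those of a standard Gaussian variable. These pairs therefore contribute at most
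$$e^{1/L}(1-2/L)^{-1/2}\le1+c/L.$$

In both cases, the Cauchy–Schwarz inequality gives $\mathbb P(Z>0)\ge1-c/L$. On this event $\operatorname{disp}(\mathcal P_n;d)\ge K/n$. Consequently $n\,\mathbb E[\operatorname{disp}(\mathcal P_n;d)]\ge K-cd$, and Theorem B is proved. ∎

#### 2.1.3. The inverse quantities – proof of Remarks A and B

Let $\varepsilon\le1/16$, $A\in\{d,d+1\}$, $u\ge1$ and $n:=\lceil\varepsilon^{-1}(A\ell+ud\log\ell)\rceil$. Then $n\ge16d$ and $L\le\ell+\log\ell+\log(3u)$. Hence
$$AL+cd\log L\le A\ell+c(1+\log u)\,d\log\ell<n\varepsilon$$
once $u$ is a large absolute constant. The upper bounds in both remarks now follow from Theorems A(ii) and B.

For the lower bound in Remark B we may assume that $\ell$ is large. Put $n:=\lfloor\varepsilon^{-1}((d+1)\ell-ud\log\ell)\rfloor$, where $u$ is three times the constant of Theorem B. Then $\ell\le L\le2\ell$, so Theorem B gives $\mathbb E[\operatorname{disp}(\mathcal P_n;d)]>\varepsilon$. The expectation is non-increasing in $n$, and therefore $\widetilde N(\varepsilon,d)>n$.

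The lower bound in Remark A follows from Theorem A(i) and the monotonicity of $\operatorname{disp}^*$ in $n$. ∎

### 2.2. The minimal spherical dispersion

#### 2.2.1. Proof of Theorem A(i)

*Lower bound.* Let $x_1,\dots,x_n\in\mathbb S^d$ with $n\ge d$. By Schläfli's formula (see [Co]), the hyperplanes $x_i^\perp$ cut the sphere into at most
$$2\sum_{i\le d}\binom{n-1}i\le2\Big(\frac{en}d\Big)^d$$
open cells. Let $F$ be a cell of largest measure, and let $\vartheta$ be its geodesic diameter.

The spherical isodiametric inequality (see [BS]) states that a measurable set of diameter $\vartheta<\pi$ has measure at most $V_d(\vartheta/2)$. With (2), this gives
$$\frac12\Big(\frac d{en}\Big)^d\le\pi_d(F)\le\frac12\Big(\frac\vartheta2\Big)^d.$$
So $\vartheta\ge2d/(en)$, which also holds if $\vartheta=\pi$. For $a,b\in F$, the slice $C(a,0)\cap C(-b,0)$ contains no $x_i$ and has measure $\angle(a,b)/(2\pi)$. Taking the supremum over $a$ and $b$ gives $\operatorname{disp}_0^*(n,d)\ge d/(e\pi n)$.

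*Upper bound.* For orthonormal $u,v\in\mathbb R^{d+1}$, let $E_{u,v}\subseteq\mathbb R^{2d+2}$ consist of the pairs $(z,z')$ with
$$\langle u,z\rangle\ge1,\qquad\langle u,z'\rangle\ge1,\qquad-1\le\langle v,z\rangle\le0\le\langle v,z'\rangle\le1 .$$
Each $E_{u,v}$ is an intersection of six half-spaces, and its standard Gaussian measure is a positive absolute constant. By the facts on VC-dimension above, some $M\le cd$ pairs meet every $E_{u,v}$.

For each of these pairs, place $m+1$ equally spaced points on the segment $[z,z']$, including its endpoints. Project the nonzero points radially onto $\mathbb S^d$.

Consider an intersection of two half-spheres with opening angle $\varphi\in(0,\pi]$. It has measure $\varphi/(2\pi)$, and for suitable orthonormal $u,v$ it contains every $x\in\mathbb S^d$ with $|\langle v,x\rangle|<\frac\varphi2\langle u,x\rangle$. A segment belonging to $E_{u,v}$ carries a chosen point $y$ with $\langle u,y\rangle\ge1$ and $|\langle v,y\rangle|\le1/m$. Hence our points meet the slice whenever $\varphi>2/m$, and
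$$\operatorname{disp}_0^*(M(m+1),d)\le\frac1{\pi m}.$$
For $n\ge2M$, take $m:=\lfloor n/M\rfloor-1\ge n/(3M)$ to obtain $\operatorname{disp}_0^*(n,d)\le M/n$. For $n<2M$, the same bound follows from $\operatorname{disp}_0^*\le1/2$. ∎

#### 2.2.2. Proof of Theorem A(ii)

Let $\varepsilon\le\varepsilon_0$, and draw $\lceil\varepsilon^{-1}d(\ell+4c_1\log\ell)\rceil$ independent uniform points. Since $c_1/\ell\le1/2$, the exponent in (3) is at most
$$\ell+c_1d\log\ell+c_1d-2c_1d\log\ell\le\ell.$$
Some realization therefore leaves at most $1/\varepsilon$ members of $\mathcal N_\varepsilon$ bad.

Since $164\eta\le\eta^{1/2}$, Lemma 2.4 gives $q_{4d+10}\le2\eta<1$. For each bad slice we can thus add $4d+10$ points after which it is no longer bad. By (4), the resulting set has dispersion at most $\varepsilon$. It has at most $\varepsilon^{-1}d(\ell+c_3\log\ell)$ points.

Given $n$ with $L$ large, take $\varepsilon:=d(L+c_3\log L)/n$. Then $\varepsilon\le\varepsilon_0$ and $\ell\le L$, so the construction uses at most $n$ points. Adding further points does not increase the dispersion. ∎

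#### 2.2.3. Perturbed point sets – proof of Remark C

Fix $\beta<\beta'<(1-\alpha)d$ and put
$$K:=\beta'\log n,\qquad w:=\frac K{2\gamma_dn},\qquad\kappa:=wn^\alpha=n^{\alpha-1+o(1)}.$$
Let $p_i(a):=\mathbb P(|\langle a,Y_i\rangle|<w)$, so that $p_i(a)\le\kappa$. Let $E_a$ be the event that $|\langle a,Y_i\rangle|\ge w$ for all $i$.

For uniform $a$, the density of $\langle a,Y_i\rangle$ is the convolution of $f$ with a Gaussian density, so it is at most $\gamma_d$. Hence $\int\sum_ip_i\,d\pi_d\le K$. By Markov's inequality, the set $\Omega:=\{a:\sum_ip_i(a)\le K+1\}$ has measure at least $1/(K+1)$.

Let $a,a'\in\Omega$, and define $\sigma$ as before. Given $\langle a,Y_i\rangle$, the variable $\langle a',Y_i\rangle$ is Gaussian with standard deviation $\sigma n^{-\alpha}$. So both lie in $(-w,w)$ with probability at most $p_i(a)\min\{1,\kappa/\sigma\}$. By independence of the $Y_i$,
$$\frac{\mathbb P(E_a\cap E_{a'})}{\mathbb P(E_a)\,\mathbb P(E_{a'})}\le\exp\Big(\frac{K+1}{(1-\kappa)^2}\min\Big\{1,\frac\kappa\sigma\Big\}\Big).$$
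The right-hand side is $1+o(1)$ if $\sigma>K^2\kappa$, and it is always at most $n^{\beta'+o(1)}$. For independent uniform $a,a'\in\Omega$, the event $\sigma\le K^2\kappa$ has probability at most
$$(K+1)(K^2\kappa)^d=n^{-(1-\alpha)d+o(1)}.$$
The average of $\mathbf 1_{E_a}/\mathbb P(E_a)$ over $\Omega$ therefore has mean $1$ and second moment $1+o(1)$. So, with probability tending to one, some $E_a$ occurs.

With probability tending to one we also have $\max_i\|Y_i\|_2\le1+n^{-\alpha/2}$. On both events, the band $\{x:|\langle a,x\rangle|<w/(1+n^{-\alpha/2})\}$ contains none of the points $Y_i/\|Y_i\|_2$. Its measure is $(1-o(1))K/n$, which exceeds $\beta\log(n)/n$ for large $n$. None of these estimates depends on the $x_i$. ∎
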